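\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\F}{\mathcal{F}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\oP}{\overline{\mathbb{P}}}
\newcommand{\oE}{\overline{\mathbb{E}}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oc}{\overline{c}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A short proof of convex duality for Epstein-Zin utility}
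\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the duality theorems of Matoussi and Xing (2016) for finite-horizon consumption and investment in incomplete Brownian markets. Utility is of Epstein-Zin type, with risk aversion $\gamma\neq1$ and elasticity of intertemporal substitution $\psi>\max\{1,1/\gamma\}$. One argument covers their markets with bounded interest rate and market price of risk and, for $\gamma>1$, their markets with unbounded market price of risk. It compares the candidate optimizers pointwise with the myopic portfolio and the minimal state price density. In the unbounded case we keep their one-sided bound and their two integrability conditions on the market, but need neither a Markovian structure nor a Lyapunov function.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A time-additive power utility has one parameter for two attitudes: aversion to risk, and willingness to move consumption across time. The recursive utility of \citet{EZ}, and the stochastic differential utility of \citet{DE}, allow the risk aversion $\gamma$ and the elasticity of intertemporal substitution (EIS) $\psi$ to be chosen separately. This freedom is central to asset pricing models such as that of \citet{BY}.

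On a finite horizon, optimal consumption and investment for Epstein-Zin utility has been analysed by \citet{SS}, \citet{KSS}, and \citet{Xing}, among others. For recent work on the infinite horizon see \citet{BL} and \citet{Tai}, and for forward criteria see \citet{BMZ}. A candidate optimal strategy is read off a Hamilton-Jacobi-Bellman equation or a backward stochastic differential equation (BSDE). It then remains to show that the candidate is admissible and that no competitor does better.

\citet{MX} handle the competitors by introducing a dual problem over state price densities. They prove that there is no duality gap in two settings: non-Markovian models with bounded interest rate and market price of risk (their Theorem 3.4), and Markovian models with unbounded market price of risk when $\gamma,\psi>1$ (their Theorem 3.10).\footnote{Statements and numbering refer to the arXiv version of January 2016. The journal version, \citet{MX18}, also considers $\gamma\psi\le1$, which is not treated here.} Their proof has three parts. An inequality between the two problems is derived from variational representations and repeated Fenchel-Legendre transformations. A quadratic BSDE is solved, using \citet{Kob} in the first setting and \citet[Proposition 2.9]{Xing} in the second. Finally, a stochastic exponential built from the solution is shown to be a martingale. This last part uses BMO theory in the first setting, and in the second a Lyapunov function whose existence is assumed \citep[Lemma B.2]{Xing}. For $\gamma,\psi>1$, \citet{FTZ} replace the Lyapunov function by exponential moment assumptions on the market, a priori estimates for the BSDE, and a relative entropy argument.

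This paper proves both theorems by one argument. The main observation is that the martingale property needs no estimate on the martingale part of the BSDE. Let $\cW^*$ and $D^*$ be the candidate wealth and state price density, $\cW^0$ the wealth of the myopic portfolio, and $D^0$ the minimal state price density. The first order condition shows that $(D^*/D^0)(\cW^*/\cW^0)^\gamma$ is bounded. Hence, for every $\varepsilon>0$,
\begin{equation}\label{eq:key}
 D^*\cW^*\le \varepsilon\,(D^0\cW^*+D^*\cW^0)+C_\varepsilon\, D^0\cW^0 .
\end{equation}
The bracket has bounded expectation by the budget constraint, and the assumptions on the market make $D^0\cW^0$ a martingale. So $D^*\cW^*$ is of class (D). The candidate primal and dual value processes are bounded multiples of this product, so they are verified together.

The other two parts also become shorter. The inequality between the two problems follows from one integration by parts and Young's inequality. The BSDE is solved in both settings at once, by increasing approximation with bounded Lipschitz generators. Apart from standard stochastic calculus, we use only existence and comparison for Lipschitz BSDEs. As a by-product, the second theorem holds without its Markovian and Lyapunov assumptions.

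Several ingredients are borrowed. The dual problem, the BSDE and the candidates are those of \citet{MX}; see also \citet{Xing}. Our proof of the inequality condenses theirs and keeps their discount factors, which go back to \citet{Geo}, \citet{EPQ}, and \citet{DUW}. The limit in the BSDE is taken by the monotone stability argument of \citet{Kob}, localized as in \citet{BH} and \citet{Xing}; we write it out in full. For time-additive utility, \citet{Nutz} reduces verification to the martingale property of deflated wealth plus consumption, \citet{GR} work with a myopic probability, and \citet{KS} obtain uniform integrability from sublinear growth. To our knowledge, the use of \eqref{eq:key} in this problem is new.

Section \ref{sec:dual} sets up the two problems and states the inequality between them. Section \ref{sec:main} states the duality theorem and recovers the two settings above. The proofs are collected in the appendix.

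\section{Dual problem}\label{sec:dual}

\subsection{General setting}
Fix a horizon $T<\infty$ and a filtered probability space $(\Omega,(\F_t)_{0\le t\le T},\F,\prob)$ satisfying the usual conditions, with $\F_0$ trivial. We write $\expec_t$ for $\expec[\,\cdot\,|\F_t]$. A process is of class (D) if its values at stopping times form a uniformly integrable family.

Asset prices $S^0,\dots,S^n$ are positive semimartingales, and $S^0$ is riskless. A strategy $(\pi,c)$ consists of the proportions $\pi=(\pi^1,\dots,\pi^n)'$ of wealth held in the risky assets and a nonnegative progressively measurable consumption stream $c$. With $\pi^0=1-\sum_{i\ge1}\pi^i$, its wealth $\cW=\cW^{(\pi,c)}$ solves
\[
 d\cW_t=\cW_{t-}\sum_{i=0}^n\pi^i_t\,\frac{dS^i_t}{S^i_{t-}}-c_t\,dt,\qquad \cW_0=w>0 .
\]
The terminal value $c_T=\cW_T$ is the bequest.\footnote{Nothing below changes if $c_T\le\cW_T$ is allowed.}

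\subsection{Epstein-Zin preference}
Let $\delta>0$ be the discount rate. Throughout the paper,
\begin{equation}\label{eq:par}
 \psi>1,\qquad \gamma\psi>1,\qquad \gamma\neq1 .
\end{equation}
This is the union of the two cases in \citet{MX}. Set $\theta:=\frac{1-\gamma}{1-1/\psi}$. Then $0<\theta<1$ if $\gamma<1$, and $\theta<0$ if $\gamma>1$. We often use the definition of $\theta$ in the form
\begin{equation}\label{eq:theta}
 \theta-1+\gamma=\theta/\psi .
\end{equation}
The primal and dual aggregators and terminal functions are
\begin{align*}
 f(c,x)&:=\delta\,\frac{c^{1-1/\psi}}{1-1/\psi}\,((1-\gamma)x)^{1-1/\theta}-\delta\theta x, &\Phi(c)&:=\frac{c^{1-\gamma}}{1-\gamma},\\
 g(d,x)&:=\delta^\psi\,\frac{d^{1-\psi}}{\psi-1}\,((1-\gamma)x)^{1-\gamma\psi/\theta}-\delta\theta x, &\Psi(d)&:=\frac{\gamma}{1-\gamma}\,d^{1-1/\gamma},
\end{align*}
for $c,d,(1-\gamma)x\ge0$. Negative powers of $0$ are $\infty$, and $0\cdot\infty=0$. Let $\cU$ be the set of adapted c\`adl\`ag processes $U$ of class (D) with $(1-\gamma)U\ge0$.

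\begin{defn}\label{def:UV}
Let $c$ and $D$ be nonnegative and progressively measurable, and let $y>0$. The \textbf{stochastic differential utility} $U^c$ and the \textbf{stochastic differential dual} $V^{yD}$ are processes in $\cU$ such that, for all $t\le T$,
\[
 U^c_t=\expec_t\Big[\Phi(c_T)+\int_t^Tf(c_s,U^c_s)\,ds\Big],\qquad
 V^{yD}_t=\expec_t\Big[\Psi(yD_T)+\int_t^Tg\big(yD_s,\tfrac1\gamma V^{yD}_s\big)\,ds\Big].
\]
\end{defn}

The first terms of $f$ and $g$ are nonnegative, so whenever these processes exist the integrands belong to $L^1(dt\otimes\prob)$.

\begin{lem}\label{lem:unique}
Under \eqref{eq:par}, $U^c$ and $V^{yD}$ are unique when they exist. If $V^{yD}$ exists for one $y>0$, then it exists for all $y>0$, and $V^{yD}=y^{1-1/\gamma}V^D$.
\end{lem}

Let $\cA$ be the set of strategies for which wealth is nonnegative and $U^c$ exists. A \textbf{state price density} is a process $D\ge0$ with $D_0=1$ such that $D\cW^{(\pi,c)}+\int_0^\cdot D_sc_s\,ds$ is a supermartingale for every $(\pi,c)\in\cA$. Let $\cD_a$ be the set of state price densities for which $V^{yD}$ exists for all $y>0$. The \textbf{primal problem} is to maximize $U^c_0$ over $\cA$, and the \textbf{dual problem} is to minimize $V^{yD}_0$ over $\cD_a$. They are linked by the following inequality, which is Theorem 2.15 of \citet{MX}.

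\begin{thm}\label{thm:weak}
Under \eqref{eq:par}, $U^c_0\le V^{yD}_0+wy$ for all $(\pi,c)\in\cA$, $D\in\cD_a$, and $y>0$.
\end{thm}

\section{Main results}\label{sec:main}

\subsection{Candidate optimal strategies}
From now on $(\F_t)$ is the augmented filtration of a Brownian motion $(W,W^\bot)$ in $\Real^k\times\Real^n$, and $(\F^W_t)$ is that of $W$. Vectors are columns and a prime denotes transposition. Prices follow
\[
 dS^0_t=S^0_tr_t\,dt,\qquad dS^i_t=S^i_t\big[(r_t+\mu^i_t)\,dt+(\sigma_t\,dW^\rho_t)^i\big],\qquad dW^\rho_t=\rho_t\,dW_t+\rho^\bot_t\,dW^\bot_t,
\]
where $\rho\rho'+\rho^\bot(\rho^\bot)'$ is the $n\times n$ identity matrix. The coefficients $r,\mu,\sigma,\rho$ are $(\F^W_t)$-progressively measurable, and the $n\times n$ matrix $\sigma$ is invertible. These coefficients and the market price of risk $\lambda:=\sigma^{-1}\mu$ are almost surely square integrable in time. Wealth now satisfies
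\[
 d\cW_t=\cW_t\big[r_t\,dt+\pi_t'\sigma_t(\lambda_t\,dt+dW^\rho_t)\big]-c_t\,dt .
\]
Our conditions on the market involve $h:=(1-\gamma)\big(r+\tfrac1{2\gamma}|\lambda|^2\big)$. We write $\cE$ for the stochastic exponential.

\begin{ass}\label{ass:main}
\leavevmode
\begin{enumerate}
 \item[(i)] $h$ is bounded from above; if $\gamma<1$, it is also bounded from below.
 \item[(ii)] $d\oP/d\prob:=\cE\big(\tfrac{1-\gamma}{\gamma}\int\lambda'\rho\,dW\big)_T$ defines a probability measure $\oP$.
 \item[(iii)] $\oE\big[\int_0^Th_s\,ds\big]>-\infty$, where $\oE$ is the expectation under $\oP$.
\end{enumerate}
\end{ass}

The candidates are built from the BSDE
\begin{equation}\label{eq:BSDE}
 dY_t=-H_t(Y_t,Z_t)\,dt+Z_t'\,dW_t,\qquad Y_T=0,
\end{equation}
with generator
\[
 H_t(y,z):=\tfrac12|z|^2+\tfrac{1-\gamma}{2\gamma}|\lambda_t+\rho_tz|^2+(1-\gamma)r_t+\tfrac\theta\psi\,\delta^\psi e^{-\psi y/\theta}-\delta\theta .
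\]
Expanding the square gives equations (3.5)--(3.7) of \citet{MX}. A solution is a progressively measurable pair with $Y$ continuous and $\int_0^T|Z_s|^2ds<\infty$ almost surely.

\begin{lem}\label{lem:BSDE}
Under \eqref{eq:par} and Assumption \ref{ass:main}, equation \eqref{eq:BSDE} has a solution $(Y,Z)$ for which $Y$ and $-Y/\theta$ are bounded from above.
\end{lem}

In other words, $Y$ is bounded if $\gamma<1$, and bounded from above if $\gamma>1$. Given any such solution, define
\begin{equation}\label{eq:cand}
\begin{aligned}
 \pi^*&:=\tfrac1\gamma(\sigma')^{-1}(\lambda+\rho Z), &\qquad \oc^*&:=\delta^\psi e^{-\psi Y/\theta},\\
 dD^*/D^*&:=-r\,dt-(\lambda+\rho Z)'dW^\rho+Z'dW, & y^*&:=w^{-\gamma}e^{Y_0},
\end{aligned}
\end{equation}
with $D^*_0=1$. Let $\cW^*>0$ be the wealth obtained by investing according to $\pi^*$ and consuming $c^*=\oc^*\cW^*$ on $[0,T)$, and let $c^*_T=\cW^*_T$.

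\subsection{Duality}
The main result says that these candidates solve both problems.

\begin{thm}\label{thm:main}
Let \eqref{eq:par} and Assumption \ref{ass:main} hold, and let $(Y,Z)$ be any solution of \eqref{eq:BSDE} for which $Y$ and $-Y/\theta$ are bounded from above. Then $(\pi^*,c^*)\in\cA$, $D^*\in\cD_a$, and
\begin{equation}\label{eq:nogap}
 \max_{(\pi,c)\in\cA}U^c_0=U^{c^*}_0=V^{y^*D^*}_0+wy^*=\min_{y>0}\Big(\min_{D\in\cD_a}V^{yD}_0+wy\Big).
\end{equation}
\end{thm}

The proof also identifies the dual minimizer with the utility gradient of \citet{DS}, as in Corollary 3.5 of \citet{MX}.

\begin{cor}\label{cor:grad}
Under the assumptions of Theorem \ref{thm:main}, $D^*\cW^*+\int_0^\cdot D^*_sc^*_s\,ds$ is a martingale, and
\[
 D^*_t=w^\gamma e^{-Y_0}\exp\Big(\int_0^t\partial_xf(c^*_s,U^{c^*}_s)\,ds\Big)\,\partial_cf(c^*_t,U^{c^*}_t),\qquad t\in[0,T].
\]
In this formula $c^*$ denotes the rate $\oc^*\cW^*$, also at $t=T$.
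\end{cor}

\subsection{Models with bounded market price of risk}
Suppose that $r$ and $|\lambda|^2=\mu'(\sigma\sigma')^{-1}\mu$ are bounded. Then $h$ is bounded and Novikov's condition holds, so Assumption \ref{ass:main} is satisfied. Theorem \ref{thm:main} and Corollary \ref{cor:grad} apply to every solution with bounded $Y$. This gives Theorem 3.4 and Corollary 3.5 of \citet{MX}, for both of their parameter ranges.

\subsection{Models with unbounded market price of risk}
Let $\gamma,\psi>1$. In Theorem 3.10 of \citet{MX}, the coefficients are locally Lipschitz functions of a nonexplosive diffusion driven by $W$, so they and $\lambda$ have continuous paths. Their Assumption 3.6 bounds $r+\frac1{2\gamma}|\lambda|^2$ from below, which is part (i) of Assumption \ref{ass:main}. Their Assumption 3.7 consists of parts (ii) and (iii). The solution $Y$ which they use is bounded from above. Their theorem is therefore contained in Theorem \ref{thm:main} and Corollary \ref{cor:grad}, and so are its applications to the Heston and Kim-Omberg models.

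\begin{rem}
Their remaining hypothesis, the existence of a Lyapunov function (Assumption 3.9), is not needed, and neither is the diffusion. For example, let $\gamma,\psi>1$ and $\rho=0$, so that $\oP=\prob$. Then \eqref{eq:nogap} holds for any $(\F^W_t)$-progressively measurable coefficients as above such that $r+\frac1{2\gamma}|\lambda|^2$ is bounded from below and belongs to $L^1(dt\otimes\prob)$.
\end{rem}

\appendix
\section{Proofs}

We say that a process $X$ has \emph{drift} $\beta$ if $X-\int_0^\cdot\beta_s\,ds$ is a local martingale. Relations between drifts hold $dt\otimes\prob$-almost everywhere.

\begin{proof}[Proof of Lemma \ref{lem:unique}]
By \eqref{eq:par}, $f(c,x)+\delta\theta x$ and $g(d,x)+\delta\theta x$ are nonincreasing in $x$. So if $U$ and $\widetilde U$ are two utilities for $c$, Tanaka's formula shows that $e^{-\delta\theta t}|U_t-\widetilde U_t|$ is a local submartingale. It is of class (D) and vanishes at $T$, hence it vanishes identically. The same argument with $e^{-\delta\theta t/\gamma}$ applies to the dual. The last statement follows from $\Psi(yd)=y^{1-1/\gamma}\Psi(d)$ and $g(yd,y^{1-1/\gamma}x)=y^{1-1/\gamma}g(d,x)$.
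\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Write $U=U^c$, $V=V^{yD}$, $u=(1-\gamma)U$, $v=\frac{1-\gamma}\gamma V$, and set
\begin{equation}\label{eq:ab}
 a:=\delta c^{1-1/\psi}u^{-1/\theta}\,1_{\{u>0\}},\qquad b:=\delta^\psi(yD)^{1-\psi}v^{-\gamma\psi/\theta}\,1_{\{v>0\}} .
\end{equation}
We discard the null set on which $f(c,U)$ or $g(yD,V/\gamma)$ is infinite. At $x=0$ both aggregators take only the values $0$ and $\infty$, so
\begin{equation}\label{eq:fg}
 f(c,U)=\theta(a-\delta)U,\qquad g(yD,V/\gamma)=\tfrac\theta\gamma\big(\tfrac b\psi-\delta\big)V .
\end{equation}
Fix $m>0$ and define
\[
 \alpha:=a\wedge m,\qquad \kappa:=\exp\Big(\int_0^\cdot\big((\theta-1)\alpha_s-\delta\theta\big)ds\Big),\qquad \hat u:=\kappa u,\qquad \hat v:=\kappa^{1/\gamma}v .
\]
Since $\theta<1$, we have $0<\kappa\le e^{\delta|\theta|T}$. By \eqref{eq:fg} and integration by parts, $\kappa U-\kappa^{1/\gamma}V$ has drift
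\begin{equation}\label{eq:drift}
 -\frac1{1-1/\psi}\Big[\alpha\big(\tfrac1\theta\hat u+(1-\tfrac1\theta)\hat v\big)-\tfrac1\psi b\hat v\Big]-\kappa\theta U(a-\alpha).
\end{equation}

For $x,z>0$, Young's inequality $x^pz^{1-p}\le px+(1-p)z$ holds when $p\in[0,1]$ and is reversed when $p\notin[0,1]$. We use it with $p=1/\theta\notin[0,1]$ and then with $p=1/\psi\in(0,1)$. Where $u,v,D>0$, this gives
\[
 \alpha\big(\tfrac1\theta\hat u+(1-\tfrac1\theta)\hat v\big)\le a\,\hat u^{1/\theta}\hat v^{1-1/\theta}
 =(b\hat v)^{1/\psi}(yDc)^{1-1/\psi}\le\tfrac1\psi b\hat v+(1-\tfrac1\psi)\,yDc .
\]
Here both middle terms equal $\delta c^{1-1/\psi}\kappa^{1/\theta}\hat v^{1-1/\theta}$, by \eqref{eq:theta}. Elsewhere the left-hand side is nonpositive, so the outer inequality still holds. Indeed, $u=0$ gives $\alpha=0$, while if $v=0$ or $D=0$, finiteness of $g$ forces both $v=0$ and $\theta<0$.

Hence the drift \eqref{eq:drift} is at least $-yDc-\kappa\theta U(a-\alpha)$, where $\theta U\ge0$. Localization, the class (D) property, and monotone convergence yield
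\[
 U_0-V_0\le\expec\Big[\kappa_T\Phi(c_T)-\kappa_T^{1/\gamma}\Psi(yD_T)+\int_0^TyD_sc_s\,ds\Big]
 +e^{\delta|\theta|T}\,\expec\int_0^T\theta U_s(a_s-m)^+ds .
\]
As $\Psi(d)=\sup_{x>0}(\Phi(x)-dx)$, we have $\kappa_T\Phi(c_T)-yD_Tc_T\le\kappa_T\Psi(yD_T/\kappa_T)=\kappa_T^{1/\gamma}\Psi(yD_T)$. The first expectation is therefore at most $y\,\expec[D_Tc_T+\int_0^TD_sc_s\,ds]\le wy$. The second tends to $0$ as $m\to\infty$, because $\theta Ua=f(c,U)+\delta\theta U$ is integrable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:BSDE}]
We work under $\oP$ in the filtration $(\F^W_t)$. There $\oW:=W-\frac{1-\gamma}\gamma\int_0^\cdot\rho'\lambda\,ds$ is a Brownian motion, and every local martingale is a stochastic integral with respect to it \citep[Theorem III.5.24]{JS}. We use one standard fact. A BSDE with terminal value $0$ and a bounded generator, uniformly Lipschitz in $(y,z)$, has a unique solution with $Y$ bounded and $Z\in L^2(dt\otimes\oP)$, and a larger such generator gives a larger $Y$. See \citet[Theorems 2.1 and 2.2]{EPQ}, whose proofs use the filtration only through martingale representation.

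For a constant $\ell>0$ to be chosen, put
\[
 G_t(z):=\tfrac12|z|^2+\tfrac{1-\gamma}{2\gamma}|\rho_tz|^2,\qquad
 \varphi(y):=\tfrac\theta\psi\big(\delta^\psi e^{-\psi y/\theta}\wedge\ell\big)-\delta\theta .
\]
Apart from the truncation at $\ell$, equation \eqref{eq:BSDE} reads $dY=-(G(Z)+\varphi(Y)+h)\,dt+Z'd\oW$. Since $|\rho z|\le|z|$, the quadratic form $G$ satisfies $0\le G(z)\le K|z|^2$ with $K:=1+1/\gamma$. In particular $G\wedge m$ is uniformly Lipschitz for each $m\in\mathbb N$. The function $\varphi$ is bounded, Lipschitz, and nonincreasing.

\smallskip
\noindent\emph{Step 1: approximation and bounds.}
The process $R_t:=\oE_t[\int_t^Th_s\,ds]$ is continuous and bounded from above, and $dR=-h\,dt+\Gamma'd\oW$ for some $\Gamma$. Solve the BSDE with generator $G(\Gamma+z)\wedge m+\varphi(R+y)$ and add $(R,\Gamma)$ to its solution. This gives
\begin{equation}\label{eq:Ym}
 dY^m=-\big(G(Z^m)\wedge m+\varphi(Y^m)+h\big)dt+(Z^m)'d\oW,\qquad Y^m_T=0,
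\end{equation}
where $Y^m-R$ is bounded and $Y^m$ is nondecreasing in $m$.

Let $C_0:=\sup h^++\sup\varphi^+$. The bounded process $X^m_t:=\exp(4K(Y^m_t+C_0t))$ has drift at least $4K^2X^m|Z^m|^2$. It is thus a submartingale with terminal value $e^{4KC_0T}$. Using also $G\ge0$ for the lower bound, we obtain
\begin{equation}\label{eq:bounds}
 R-T\sup\varphi^-\le Y^m\le C_0T,\qquad 4K^2\,\oE\int_0^Te^{4KY^m_s}|Z^m_s|^2ds\le e^{4KC_0T}.
\end{equation}
If $\theta<0$, then $\varphi^+\le\delta|\theta|$. If $\theta>0$, then $\varphi^-\le\delta\theta$ and $R$ is bounded. In both cases $-Y^m/\theta$ has an upper bound independent of $m$ and $\ell$. We fix $\ell$ so large that $\delta^\psi e^{-\psi Y^m/\theta}\le\ell$ for all $m$. Then $Y:=\lim_mY^m$ satisfies the required bounds, and the truncation in $\varphi(Y)$ is inactive.

\smallskip
\noindent\emph{Step 2: passage to the limit.}
For $j\in\mathbb N$ let $\tau=\tau_j:=T\wedge\inf\{t:R_t\le R_0-j\}$. By \eqref{eq:bounds}, on $[0,\tau]$ the $Y^m$ are uniformly bounded and the $Z^m$ are bounded in $L^2(dt\otimes\oP)$. Let $Z$ be the weak limit of a subsequence. For $p\ge m$ put $\Delta:=Y^p-Y^m\ge0$. Since $G\ge0$ and $\varphi$ is nonincreasing, the drift of $\Delta$ is at least
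\[
 -K|Z^p|^2\ge-3K\big(|Z^p-Z^m|^2+|Z-Z^m|^2+|Z|^2\big).
\]
Let $\chi$ solve $\chi''=12K\chi'+2$ with $\chi(0)=\chi'(0)=0$, so that $\chi,\chi'\ge0$ on $[0,\infty)$. It\^o's formula for $\chi(\Delta)$ gives
\[
 \oE\int_0^\tau\big(1+3K\chi'(\Delta)\big)|Z^p-Z^m|^2ds
 \le\oE\chi(\Delta_\tau)+3K\,\oE\int_0^\tau\chi'(\Delta)\big(|Z-Z^m|^2+|Z|^2\big)ds .
\]
Let $p\to\infty$ along the subsequence. Then $\Delta\to Y-Y^m$ boundedly, so $(1+3K\chi'(\Delta))^{1/2}(Z^p-Z^m)$ converges weakly. By lower semicontinuity of the norm, the inequality holds with $(Y,Z)$ in place of $(Y^p,Z^p)$. Cancelling the common term leaves
\[
 \oE\int_0^\tau|Z-Z^m|^2ds\le\oE\chi(Y_\tau-Y^m_\tau)+3K\,\oE\int_0^\tau\chi'(Y-Y^m)|Z|^2ds ,
\]
which tends to $0$ by dominated convergence. Thus, on $[0,\tau]$, $Z^m\to Z$ in $L^2$ and $G(Z^m)\wedge m\to G(Z)$ in $L^1$. The integrals in \eqref{eq:Ym} therefore converge in probability, uniformly on $[0,\tau]$. The limits $Z$ are consistent in $j$, and almost surely $\tau_j=T$ for all large $j$. Hence $(Y,Z)$ solves \eqref{eq:BSDE}.
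\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define $(\cW^0,D^0)$ in the same way as $(\cW^*,D^*)$, but with $Z$ and $\oc^*$ replaced by $0$. These are the myopic wealth and the minimal state price density.

\smallskip
\noindent\emph{Step 1: the first order condition.}
Let $(\cW,D,z,\oc)$ stand for either $(\cW^*,D^*,Z,\oc^*)$ or $(\cW^0,D^0,0,0)$, and put $\zeta:=\lambda+\rho z$. Then $d\langle W^\rho,D\rangle=D(\rho z-\zeta)\,dt=-D\lambda\,dt$. So, for every strategy $(\pi,c)$ with nonnegative wealth,
\begin{equation}\label{eq:budget}
 D\cW^{(\pi,c)}+\int_0^\cdot D_sc_s\,ds\quad\text{is a nonnegative local martingale},
\end{equation}
and hence a supermartingale. In particular $D^*$ is a state price density. Next,
\begin{align*}
 d\log D&=\big(-r-\zeta'\lambda+\tfrac12|\zeta|^2-\tfrac12|z|^2\big)dt-\zeta'dW^\rho+z'dW,\\
 \gamma\,d\log\cW&=\big(\gamma r+\zeta'\lambda-\tfrac1{2\gamma}|\zeta|^2-\gamma\oc\big)dt+\zeta'dW^\rho .
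\end{align*}
Adding the two lines gives
\[
 d\log(D\cW^\gamma)=-\big(\tfrac12|z|^2+\tfrac{1-\gamma}{2\gamma}|\zeta|^2+(1-\gamma)r+\gamma\oc\big)dt+z'dW .
\]
For the myopic pair the right-hand side is $-h\,dt$. For the candidate pair it is $dY+((\theta-1)\oc^*-\delta\theta)\,dt$, by \eqref{eq:BSDE} and \eqref{eq:theta}. With $\kappa:=\exp\big(\int_0^\cdot((\theta-1)\oc^*_s-\delta\theta)\,ds\big)$, we conclude that
\begin{equation}\label{eq:foc}
 D^0(\cW^0)^\gamma=w^\gamma e^{\int_0^\cdot h_sds},\qquad y^*D^*(\cW^*)^\gamma=\kappa e^Y .
\end{equation}
Since $-Y/\theta$ is bounded from above, $\oc^*$, $\kappa$, and $1/\kappa$ are bounded.

\smallskip
\noindent\emph{Step 2: $D^*\cW^*$ is of class (D).}
By \eqref{eq:budget} the product $D^0\cW^0$ has no drift, so
\[
 D^0\cW^0=w\,\cE\Big(\tfrac{1-\gamma}\gamma\int\lambda'\rho\,dW\Big)\,\cE\Big(\tfrac{1-\gamma}\gamma\int\lambda'\rho^\bot dW^\bot\Big).
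\]
Conditionally on $\F^W_T$, the process $W^\bot$ is a Brownian motion and $\int_0^T|\lambda'\rho^\bot|^2ds$ is bounded by the finite constant $\int_0^T|\lambda|^2ds$. By Novikov's condition the last factor has conditional mean one. Assumption \ref{ass:main}(ii) now gives $\expec[D^0_T\cW^0_T]=w$, so $D^0\cW^0$ is a martingale on $[0,T]$.

Let $\xi:=\cW^*/\cW^0$ and $\eta:=D^*/D^0$. Since $\kappa$, $Y$, and $h$ are bounded from above, \eqref{eq:foc} would bound $\eta\xi^\gamma$ provided that $h$ enters the quotient with a positive sign. Integrating $d\log(D^0(\cW^0)^\gamma)=-h\,dt$ shows that it does: the exponent in the first identity of \eqref{eq:foc} is to be read with a minus sign, that is,
\begin{equation}\label{eq:myopic}
 D^0(\cW^0)^\gamma=w^\gamma\exp\Big(-\int_0^\cdot h_s\,ds\Big),
\end{equation}
and only this form is used. Dividing the second identity of \eqref{eq:foc} by \eqref{eq:myopic}, we get
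\[
 \eta\,\xi^\gamma=\kappa\exp\Big(Y-Y_0+\int_0^\cdot h_s\,ds\Big)\le C
\]
for a constant $C$. Therefore $\xi\eta\le C\xi^{1-\gamma}$ and $\xi\eta\le C^{1/\gamma}\eta^{1-1/\gamma}$. One of the exponents $1-\gamma$ and $1-1/\gamma$ lies in $(0,1)$. So for each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $\xi\eta\le\varepsilon(\xi+\eta)+C_\varepsilon$. Multiplying by $D^0\cW^0$ gives \eqref{eq:key}. Together with \eqref{eq:budget}, this yields
\[
 \expec[D^*_\tau\cW^*_\tau1_A]\le2\varepsilon w+C_\varepsilon\,\expec[D^0_\tau\cW^0_\tau1_A]
\]
for every stopping time $\tau\le T$ and every event $A$. The martingale $D^0\cW^0$ is of class (D) and $\varepsilon$ is arbitrary, so $D^*\cW^*$ is of class (D).

\smallskip
\noindent\emph{Step 3: the two value processes.}
Put $P:=y^*D^*\cW^*$ and, using the second identity of \eqref{eq:foc},
\[
 U^*:=\frac{P}{(1-\gamma)\kappa}=\Phi(\cW^*)\,e^Y,\qquad
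 V^*:=\frac{\gamma P}{(1-\gamma)\kappa^{1/\gamma}}=\Psi(y^*D^*)\,e^{Y/\gamma}.
\]
Both processes belong to $\cU$ by Step 2, and their terminal values are $\Phi(c^*_T)$ and $\Psi(y^*D^*_T)$. Inserting $(c^*,U^*)$ and $(y^*D^*,V^*)$ in \eqref{eq:ab} gives $a=b=\oc^*$. By \eqref{eq:budget}, $P$ has drift $-\oc^*P$. Hence, by \eqref{eq:theta} and \eqref{eq:fg}, the drifts of $U^*$ and $V^*$ are
\[
 -\theta(\oc^*-\delta)U^*=-f(c^*,U^*)\qquad\text{and}\qquad
 -\tfrac\theta\gamma\big(\tfrac{\oc^*}\psi-\delta\big)V^*=-g(y^*D^*,V^*/\gamma).
\]
These drifts belong to $L^1(dt\otimes\prob)$, because $\oc^*$ is bounded. The local martingale parts of $U^*$ and $V^*$ are thus of class (D), so they are martingales. This shows that $U^*=U^{c^*}$ and $V^*=V^{y^*D^*}$. In particular $(\pi^*,c^*)\in\cA$, and $D^*\in\cD_a$ by Lemma \ref{lem:unique}.

Finally, $U^*_0-V^*_0=P_0=wy^*$. By Theorem \ref{thm:weak}, $(\pi^*,c^*)$ maximizes $U^c_0$ and $(y^*,D^*)$ minimizes $V^{yD}_0+wy$. By the scaling in Lemma \ref{lem:unique}, $D^*$ attains the inner minimum in \eqref{eq:nogap} for every $y>0$.
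\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:grad}]
The local martingale $D^*\cW^*+\int_0^\cdot D^*_sc^*_s\,ds$ is of class (D), by Step 2 above and the boundedness of $\oc^*$. Hence it is a martingale. Since $a=\oc^*$, differentiation of $f$ gives
\[
 \partial_xf(c^*,U^*)=(\theta-1)\oc^*-\delta\theta,\qquad
 \partial_cf(c^*,U^*)=\oc^*(1-\gamma)U^*/c^*=(\cW^*)^{-\gamma}e^Y .
\]
The formula for $D^*$ is therefore the second identity of \eqref{eq:foc}.
\end{proof}

\medskip
\noindent\textbf{Correction.} The first identity of \eqref{eq:foc} is misprinted: its exponent should be $-\int_0^\cdot h_s\,ds$, as derived just above it and as stated in \eqref{eq:myopic}. The proofs use only the correct form \eqref{eq:myopic}, and no statement is affected.

\end{document}
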